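# Limits of In-Loop Parameter Selection for Primal-Dual Image Restoration: The Sharp Factor $\mathrm e^{\pi}$ for Scale-Free Rules

Claude

*Autonomous unpublished manuscript*

***Abstract*—Wen and Chan apply the discrepancy principle inside every step of a primal-dual method for total variation (TV) restoration, and prove convergence. We ask which other parameter rules can be used in this way. A rule is a function of the current residual. We call it safe if the method converges for every observation, every seminorm regularizer and all step sizes in the standard range. For a nonsingular blur and at least four pixels, we characterize the safe rules among the positive rules that are invariant under scaling of the residual, as generalized cross validation (GCV) is. A safe rule of this kind can vary the parameter by a factor of at most $\mathrm e^{\pi}\approx23.14$, and this factor is attained. Every unsafe one has a periodic orbit for some polyhedral norm. For TV itself, we treat the $9\times9$ uniform blur on periodic images whose sides are multiples of 18. For sufficiently wide search intervals, we construct open sets of observations on which GCV and the unbiased predictive risk estimator (UPRE) fail to converge from every starting point.**

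***Index Terms*—Regularization parameter, discrepancy principle, generalized cross validation, primal-dual, total variation, periodic orbit.**

## I. Introduction

An image $f_{\rm clean}$ with $N$ pixels is to be recovered from $g=Hf_{\rm clean}+n$, where $H$ is a known blur and $n$ is noise of variance $\sigma^2$. A standard estimate is the solution of

$$\min_f\ \mathcal R(f)+\frac{\lambda}{2}\|Hf-g\|^2, \tag{1}$$

where $\mathcal R$ is TV or another seminorm. Tuning $\lambda$ by solving (1) repeatedly is expensive. Many solvers, however, contain a Tikhonov subproblem, and a classical parameter rule can be applied to that subproblem at every iteration.

Wen and Chan [1] did this with Morozov's discrepancy principle and proved that both the image and the parameter converge. They pointed out that no such guarantee was known for the methods based on GCV [2] and UPRE [3].

The discrepancy principle needs the noise level, so other in-loop rules remain popular. GCV has been placed inside a primal-dual method, followed by an averaging of the parameters [4], and inside split Bregman and majorization-minimization iterations [5]. The residual whiteness principle has been placed inside the alternating direction method of multipliers [6]. We know of no necessary condition for the convergence of such schemes.

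In this paper, we examine how far the convergence theorem of [1] extends to other rules. Its proof uses nothing about TV except the convexity of the dual set and a bound on $\|\nabla\|$. We therefore ask for the same guarantee, uniformly over seminorms, and call a rule *safe* if it has it. Our results are as follows.

1. Let $H$ be nonsingular and $N\ge4$. A positive scale-invariant rule is safe if and only if $\log\lambda$ is a 2-Lipschitz function of the direction of the discrepancy $Hf-g$. The largest possible range of $\lambda$ is then the factor $\mathrm e^\pi$ (Theorem 1). No regularity of the rule is assumed.
2. In the same setting, a safe rule that holds the discrepancy on a smooth hypersurface must hold its norm constant, as Morozov's rule does (Theorem 2).
3. For TV with certain singular blurs, including uniform blurs on compatible grids, and for all nearby blurs, GCV and UPRE with wide search intervals diverge on open sets of observations (Theorem 3). For these uniform blurs, GCV inside split Bregman also diverges (Corollary 2).

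The counterexamples for the first two results use polyhedral norms adapted to the rule. The third result concerns TV itself.

Several ingredients have precedents. The iteration of [1] is a predictor-corrector scheme [7]. It is an instance of the method of [8], whose step size range we use. Firm nonexpansiveness is a known *sufficient* condition on an operator inserted in a primal-dual method [9], and our concern is necessity. Period-two instability underlies the sharp step size bounds in [10]. The idea of prescribing a roots-of-unity cycle and then fitting a convex problem to it is taken from [11]. In statistics, reselecting smoothing parameters inside a fitting iteration has been observed to cause cycling [12]. Finally, Theorem 1 resembles Bakushinskii's veto [13], but that result concerns ill-posed problems as the noise vanishes, whereas ours concerns a fixed finite-dimensional iteration.

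Section II describes the iteration. Section III treats safe rules, and Section IV gives the TV examples. Section V concludes. The three main lemmas are proved in the Appendix.

## II. Primal-Dual Model

### A. Notations

Vector norms are Euclidean, and matrix norms are spectral norms. We put $G=HH^T$ and write $\mathcal P_A$ for the projection onto $A$. The regularizer is

$$\mathcal R(f)=\max_{p\in A}\langle Lf,p\rangle,$$

where $L$ is a matrix and $A=-A$ is nonempty, compact and convex. For TV, $L=-\nabla$, $L^T=\operatorname{div}$, $\|L\|^2\le8$, and $A$ is a product of unit discs.

Fix $H$ and step sizes $s,t>0$. A problem $(g,L,A)$ is *admissible* if $st\|L\|^2<1$. This includes the TV problems with $st\le1/16$ treated in [1].

### B. Iteration with a Parameter Rule

A *rule* is a map $\Lambda:\mathbb R^N\to[0,\infty)$ that selects $\mu=\lambda t$. It may depend on $H$, $t$ and $\sigma$, but not on $(g,L,A)$.

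**Algorithm 1.** Given $f^{(0)}$ and $p^{(0)}$, repeat:

1. $p^{(k+\frac12)}=\mathcal P_A(p^{(k)}+sLf^{(k)})$;
2. $u_k=f^{(k)}-tL^Tp^{(k+\frac12)}$ and $r_k=Hu_k-g$;
3. $\mu_{k+1}=\Lambda(r_k)$ and $\lambda_{k+1}=\mu_{k+1}/t$;
4. $f^{(k+1)}=(I+\mu_{k+1}H^TH)^{-1}(u_k+\mu_{k+1}H^Tg)$;
5. $p^{(k+1)}=\mathcal P_A(p^{(k)}+sLf^{(k+1)})$.

The discrepancy $e_{k+1}=Hf^{(k+1)}-g$ equals $e(r_k)$, where

$$e(r)=(I+\Lambda(r)G)^{-1}r.$$

Also, $u_k-f^{(k+1)}=\mu_{k+1}H^Te_{k+1}$. Algorithm 2 of [1] takes the least $\mu\ge0$ for which the norm of the discrepancy is at most a given bound.

A rule is *safe* if $f^{(k)}$ converges for every admissible problem and every starting point. A *cycle* is a periodic orbit of an admissible problem along which $f^{(k)}$ is not constant. A safe rule has no cycle.

A rule is *scale-free* if it is positive and $\Lambda(cr)=\Lambda(r)$ for all real $c\ne0$. Examples are GCV, the L-curve criterion and residual whiteness, applied to Step 4 over a compact positive search interval, with ties resolved by the smallest value.

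Replacing $(L,A,p)$ by $(\sqrt{st}\,L,\sqrt{t/s}\,A,\sqrt{t/s}\,p)$ reduces Algorithm 1 to $s=t=1$. We use this normalization except in the TV computations of Section IV. A *saddle point for $\mu$* is then a pair satisfying

$$\mathcal P_A(p+Lf)=p,\qquad L^Tp+\mu H^T(Hf-g)=0. \tag{2}$$

For $\mu>0$, its image component minimizes (1) with $\lambda=\mu$, and $Hf$ is uniquely determined. Saddle points exist whenever that objective is coercive.

### C. Linearization

Let $H$ be nonsingular and define

$$T(u)=(I+\Lambda(Hu)H^TH)^{-1}u.$$

If $g=Hc$, Steps 3 and 4 read $f^{(k+1)}=c+T(u_k-c)$. With $\mu=\Lambda(Hu)$ and $e=e(Hu)$, we have

$$e=HT(u),\qquad u-T(u)=\mu H^Te. \tag{3}$$

For $u\ne0$, these equations determine $\mu$ from $u$ and $T(u)$. Hence $\Lambda$ inherits the continuity and differentiability of $T$ away from zero.

We call the rule *monotone* if

$$\langle\Lambda(r)e(r)-\Lambda(r')e(r'),\,e(r)-e(r')\rangle\ge0\quad\text{for all }r,r'. \tag{4}$$

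By (3), this is equivalent to nonexpansiveness of $2T-I$. Morozov's rule is monotone because its $T$ is a projection onto a convex set.

Suppose that $T$ is differentiable at $u\ne0$ and that $\mu>0$. Let $S=T'(u)$, and let $\dot e(x)$ and $\dot\mu(x)$ be the derivatives of $e$ and $\mu$ in the direction $x$. Define

$$\beta(x,x')=\langle(I-S)x,Sx'\rangle=\langle\mu\dot e(x)+\dot\mu(x)e,\ \dot e(x')\rangle. \tag{5}$$

Since $Hx=(I+\mu G)\dot e(x)+\dot\mu(x)Ge$, the map $x\mapsto(\dot e(x),\dot\mu(x))$ is injective. Moreover, $(I-S)x=0$ only if $(\dot e(x),\dot\mu(x))$ is a multiple of $(e,-\mu)$. Thus $\operatorname{rank}(I-S)\ge N-1$.

We call $u$ *defective* if $\beta$ is not symmetric and $\beta(x,x)<0$ for some $x$.

## III. Safe Regularization Parameter Selection

### A. Convergence Analysis

We need three lemmas. The first is an energy estimate of the kind used in [1], [8]. The other two produce cycles.

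**Lemma 1.** *Consider an admissible problem with any $H$ and any parameters $\mu_k\ge0$. Let $(f^*,p^*)$ be a saddle point for $\mu^*$. Put $e^*=Hf^*-g$ and $\mathcal E_k=\|f^{(k)}-f^*\|^2+\|p^{(k)}-p^*\|^2$. Then*

$$\mathcal E_k-\mathcal E_{k+1}\ge2\langle\mu_{k+1}e_{k+1}-\mu^*e^*,\,e_{k+1}-e^*\rangle+(1-\|L\|)\,\mathcal D_k,$$

*where*

$$\mathcal D_k=\|f^{(k+1)}-f^{(k)}\|^2+\|p^{(k+1)}-p^{(k+\frac12)}\|^2+\|p^{(k+\frac12)}-p^{(k)}\|^2.$$

In the rest of this section, $H$ is nonsingular and $N\ge4$.

**Lemma 2.** *If $\|T(u)-T(u')\|>2\|u-u'\|$ for some $u,u'$, then there is a cycle of period two in which $\mathcal R$ is a polyhedral norm.*

**Lemma 3.** *Let $u_*$ be defective. Then there are cycles in which $\mathcal R$ is a polyhedral norm and $\|L\|$ is arbitrarily small. Suppose also that $T$ is $C^1$ near $u_*$ and that $T'(u_*)$ has spectral radius less than one. Then $L$ and $A$ can be chosen so that neither $f^{(k)}$ nor $\lambda_k$ converges for a nonempty open set of $(g,f^{(0)},p^{(0)})$.*

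Lemma 1 shows that a monotone rule gives convergence whenever Algorithm 1 has a fixed point. Indeed, $\mathcal E_k$ is nonincreasing and $\mathcal D_k\to0$. The iteration map is continuous, so every cluster point is fixed. Centering $\mathcal E_k$ at a cluster point gives convergence of the whole sequence.

Conversely, if a rule has no cycle, then $T$ is Lipschitz by Lemma 2. It is therefore differentiable almost everywhere by Rademacher's theorem, and it has no defective point by Lemma 3.

### B. The Factor $\mathrm e^\pi$

Let $\angle(e,e')\in[0,\pi/2]$ be the angle between the lines spanned by $e$ and $e'$.

**Theorem 1.** *Let $H$ be nonsingular, $N\ge4$, and let $\Lambda$ be scale-free. The following are equivalent:*

*(i) $\Lambda$ is safe;*

*(ii) $\Lambda$ has no cycle in which $\mathcal R$ is a polyhedral norm;*

*(iii) $|\log\Lambda(r)-\log\Lambda(r')|\le2\angle(e(r),e(r'))$ for all $r,r'\ne0$.*

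*In particular, every safe scale-free rule satisfies*

$$\sup_{r\ne0}\Lambda(r)\le\mathrm e^{\pi}\inf_{r\ne0}\Lambda(r),$$

*and for every such $H$ some safe scale-free rule gives equality. Furthermore:*

*(a) If (iii) holds, the limit $f^*$ does not depend on the starting point, and $\lambda_k$ converges if $Hf^*\ne g$.*

*(b) If (iii) fails and $\Lambda$ is locally Lipschitz away from zero, cycles occur with $st\|L\|^2$ arbitrarily small. If $\Lambda$ is $C^1$ away from zero, such problems can be chosen to fail on an open set of observations and starting points.*

*Proof:* We first show that (iii) is equivalent to monotonicity. Write $e,e',\mu,\mu'$ for the values at $r,r'\ne0$. Put $\theta=\angle(e,e')$ and $\Delta=|\log(\mu/\mu')|$. Replacing $r$ by $cr$ in (4) gives

$$\mu c^2\|e\|^2-(\mu+\mu')c\langle e,e'\rangle+\mu'\|e'\|^2\ge0\qquad(c\in\mathbb R).$$

By the discriminant, the rule is monotone if and only if all pairs satisfy

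$$\cos\theta\,\cosh(\Delta/2)\le1. \tag{6}$$

Since $\cos\theta\cosh\theta<1$ on $(0,\pi/2]$, condition (iii) implies (6). It also makes (4) strict whenever $e\ne e'$.

Conversely, a monotone scale-free rule is continuous away from zero, so its values there lie in a compact interval $J\subset(0,\infty)$. For any $e\ne0$, the map $\mu\mapsto\Lambda((I+\mu G)e)$ has a fixed point in $J$. Hence every $e\neq0$ has the form $e(r)$. Now (6) gives $\Delta\le2\theta+O(\theta^3)$ as $\theta\to0$. Divide a shortest arc between two given lines into $m$ equal parts, add these bounds, and let $m\to\infty$. This gives (iii).

*(iii) implies (i) and (a).* The minimizer $f_\mu$ of (1) with $\lambda=\mu$ is unique and continuous in $\mu\in J$. If $Hf_\mu=g$ for some $\mu$, the corresponding saddle point is a fixed point of Algorithm 1. Otherwise the map

$$\mu\mapsto\Lambda\big((I+\mu G)(Hf_\mu-g)\big)$$

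has a fixed point in $J$, which again gives a fixed point of Algorithm 1. Convergence follows from Section III-A.

For two fixed points, (2) gives

$$\langle\mu e-\mu'e',e-e'\rangle=-\langle p-p',L(f-f')\rangle\le0.$$

Strictness in (4) yields $f=f'$. If $Hf^*\ne g$, then $r_k$ has a nonzero limit, so $\lambda_k$ converges.

*(ii) implies (iii).* Lemmas 2 and 3 show that $T$ is Lipschitz and has no defective point. At a point of differentiability $u\ne0$, scale invariance gives $\dot e(u)=e$ and $\dot\mu(u)=0$. By (5),

$$\beta(x,u)-\beta(u,x)=\dot\mu(x)\|e\|^2.$$

If $\beta$ is symmetric, then $\dot\mu\equiv0$ and $\beta(x,x)\ge0$. Thus every point with a negative value $\beta(x,x)$ is defective. It follows that $\|2S-I\|\le1$ almost everywhere. Therefore $2T-I$ is nonexpansive, and (iii) holds. That (i) implies (ii) is immediate.

*Sharpness.* Fix $v\ne0$ and put $\alpha(e)=\exp(2\angle(e,v))$. The map $e\mapsto\alpha(e)e$, extended by zero at the origin, is continuous, and it is monotone by (6). So is $f\mapsto\alpha(Hf)H^THf$. By Minty's theorem, the identity plus a continuous monotone map on $\mathbb R^N$ is a bijection [14]. Hence every $r\ne0$ has a unique representation $r=(I+\alpha(e)G)e$. The rule $\Lambda(r)=\alpha(e)$ is scale-free, satisfies (iii), and has range $[1,\mathrm e^\pi]$.

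*Proof of (b).* Here $T$ is homogeneous and locally Lipschitz away from zero, hence Lipschitz. Since $2T-I$ is not nonexpansive, there is a defective point, and Lemma 3 applies.

Now let $\Lambda$ be $C^1$. Consider the set of unit vectors $u$ at which $\beta(x,x)\ge0$ for all $x$. It is closed, it contains the maximizers of $\Lambda(Hu)$, and it is not the whole sphere. It therefore has a boundary point. At that point the eigenvalues $z$ of $S$ satisfy $|2z-1|\le1$.

If $1$ were an eigenvalue, then both $(e,-\mu)$ and $(e,0)$ would occur as $(\dot e,\dot\mu)$. So would $(e,-2\mu)$, for which $\beta(x,x)=-\mu\|e\|^2<0$. This is impossible, so the spectral radius is less than one. The same holds at nearby defective points, and the second part of Lemma 3 applies. ∎

A safe scale-free rule thus confines $\lambda$ to an interval fixed before the image is seen. In contrast, the parameter selected by the discrepancy principle is divided by $c$ when $g$ and $\sigma$ are multiplied by $c>0$.

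GCV fails however short its search interval is. To state this, put

$$\tau(\nu)=\frac1N\operatorname{tr}(I+\nu G)^{-1}.$$

The GCV and UPRE rules minimize, respectively,

$$V(\nu;r)=\frac{\|(I+\nu G)^{-1}r\|^2}{N\tau(\nu)^2},\qquad V(\nu;r)=\frac{\|(I+\nu G)^{-1}r\|^2}{N}-2\sigma^2\tau(\nu) \tag{7}$$

over $\nu\in[\mu_-,\mu_+]$, where $0<\mu_-<\mu_+<\infty$.

**Corollary 1.** *Let $H$ be nonsingular, $N\ge4$, and suppose that $G$ is not a multiple of $I$. For every search interval, GCV has cycles with $st\|L\|^2$ arbitrarily small.*

*Proof:* Work in an eigenbasis of $G$. Let $J_\nu=(I+\nu G)^{-1}$ have diagonal entries $J_{\nu,j}$. For $\mu\in(\mu_-,\mu_+)$, take $r(\mu)=J_\mu^{-1/2}\mathbf1$.

Up to a positive factor independent of $\nu$, $V(\nu;r(\mu))$ equals $1+\text{variance}/\text{mean}^2$ of the ratios $J_{\nu,j}/J_{\mu,j}$, with weights proportional to $J_{\mu,j}$. This variance vanishes only at $\nu=\mu$, and it vanishes there to exactly second order. Thus $\Lambda(r(\mu))=\mu$, and $\Lambda$ is smooth near $r(\mu)$ by the implicit function theorem.

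Along this curve $e=J_\mu^{1/2}\mathbf1$. Differentiating with respect to $\log\mu$ gives $\dot\mu=\mu$ and $\dot e=-\frac12(I-J_\mu)e$. Since the eigenvalues of $I-J_\mu$ lie in $(0,1)$,

$$\beta(x,x)=\tfrac\mu4\|(I-J_\mu)e\|^2-\tfrac\mu2\langle e,(I-J_\mu)e\rangle<0.$$

The point is defective, and Lemma 3 applies. ∎

### C. Rigidity of the Discrepancy Principle

One might try to improve Morozov's rule by weighting the discrepancy, or by letting its bound depend smoothly on the direction of the discrepancy. Such changes lose the guarantee.

**Theorem 2.** *Let $H$ be nonsingular and $N\ge4$. Let $\Lambda$ be a safe rule that is positive on a connected open set $U\subset\mathbb R^N\setminus\{0\}$. If $e(r)$ lies on a fixed $C^1$ hypersurface for all $r\in U$, then $\|e(r)\|$ is constant on $U$. The same statement holds with $e(r)$ replaced by $\Lambda(r)e(r)$.*

*Proof:* The map $T$ is Lipschitz and has no defective point. Consider a point of differentiability with $Hu\in U$. There $\beta$ is either symmetric or nonnegative on the diagonal. In both cases, $\beta(\cdot,x_0)\equiv0$ if and only if $\beta(x_0,\cdot)\equiv0$.

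Under the first hypothesis, $Sx_0=0$ for some $x_0\ne0$. Then $\beta(\cdot,x_0)\equiv0$, $\dot e(x_0)=0$ and $\dot\mu(x_0)\ne0$. Hence $\beta(x_0,x)=\dot\mu(x_0)\langle e,\dot e(x)\rangle$ vanishes for all $x$.

Under the second hypothesis, $(I-S)x_0=0$ for some $x_0\ne0$. Then $\beta(x_0,\cdot)\equiv0$, and $\dot e(x_0)$ is a nonzero multiple of $e$. Hence $\langle\mu\dot e(x)+\dot\mu(x)e,e\rangle=0$ for all $x$.

So $\|e\|$, respectively $\|\mu e\|$, has zero derivative almost everywhere. It is Lipschitz by (3), and therefore constant on $U$. ∎

The two surviving forms are Morozov's equation and the equation $\mu\|e\|=\text{const}$ associated with the square-root Lasso [15].

## IV. Examples for Total Variation

We now take isotropic TV with periodic forward differences on a grid with even sides. Let $\chi_{ij}=(-1)^{i+j}$. We assume that $H$ is a singular periodic convolution with

$$H\mathbf1=\mathbf1,\qquad H\chi=h\chi,\qquad h>0,\qquad h^2<\omega/2,\quad\text{where }\omega=\operatorname{tr}G/N. \tag{8}$$

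The centered $w\times w$ uniform blur, with $w\ge3$ odd, satisfies these assumptions when both sides are multiples of $2w$. In that case $h=\omega=w^{-2}$. For $w=9$, this is one of the kernels tested in [1].

### A. Example 1—GCV and UPRE in the Primal-Dual Method

**Theorem 3.** *Let $H$ be as above. Fix $t>0$ and either criterion in (7). There are $\sigma>0$, an observation $g_0=Hf_{\rm clean}+n$ with $\|n\|^2=N\sigma^2$, and numbers $0<\mu_0<\mu_2$ with the following property. For every search interval containing $[\mu_0,\mu_2]$, there is a neighborhood of $(H,g_0)$ in which, for every blur and observation, neither $f^{(k)}$ nor $\lambda_k$ converges. This holds for every $s<1/(8t)$, every starting point and every way of resolving ties.*

The neighborhood contains nonsingular blurs, such as $(1-\epsilon)H+\epsilon I$ for small $\epsilon>0$.

*Proof:* Call $\mu$ *consistent* if it minimizes $V(\cdot\,;(I+\mu G)e_\mu)$ over the search interval, where $e_\mu$ is the discrepancy of the saddle points for $\mu$. We first construct data with no consistent parameter.

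*1) The solution path.* Take $g_0=a_0\chi+n$ with $a_0>0$, $H^Tn=0$ and $\|n\|^2=N\sigma^2$. Thus $f_{\rm clean}=a_0\chi/h$. The field $p_0=-\nabla\chi/\sqrt8$ belongs to $A$. It satisfies $\operatorname{div}p_0=\sqrt8\chi$ and $\langle\chi,\operatorname{div}p_0\rangle=\mathrm{TV}(\chi)$. Put

$$m_\mu=\min\{a_0,\ \sqrt8\,t/(\mu h)\}.$$

Then $f=(a_0-m_\mu)\chi/h$ and $p=\mu hm_\mu p_0/(\sqrt8\,t)$ form a saddle point. Indeed, $\mu H^T(Hf-g_0)+t\operatorname{div}p=0$, and $p=p_0$ whenever $f\ne0$. Therefore

$$(I+\mu G)e_\mu=-a(\mu)\chi-n,\qquad a(\mu)=(1+\mu h^2)m_\mu.$$

*2) The criterion.* For $r=-a\chi-n$, we have $V(\nu)=a^2X(\nu)+\sigma^2Y(\nu)$, where

- for GCV, $X=(1+\nu h^2)^{-2}\tau^{-2}$ and $Y=\tau^{-2}$;
- for UPRE, $X=(1+\nu h^2)^{-2}$ and $Y=1-2\tau$.

In both cases $X>0$ and $Y'>0$. The function

$$\Sigma(\nu,\nu')=\frac{X(\nu)-X(\nu')}{Y(\nu')-Y(\nu)}$$

extends continuously to the diagonal, and

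$$V(\nu')-V(\nu)=\big(Y(\nu')-Y(\nu)\big)\big(\sigma^2-a^2\Sigma(\nu,\nu')\big). \tag{9}$$

Since $H$ is singular, $\tau(\infty)\in(0,1)$. For GCV, $\Sigma(0,0)=h^2/\omega-1<0<\Sigma(0,\infty)$. For UPRE,

$$\Sigma(0,0)=\frac{h^2}{\omega}<\frac12<\frac1{2(1-\tau(\infty))}=\Sigma(0,\infty).$$

We can therefore choose $\kappa>0$ and $0<\mu_1<\mu_2$ such that

$$\Sigma(\nu,\nu')<\kappa<\Sigma(\nu,\mu_2)\qquad(0\le\nu,\nu'\le\mu_1). \tag{10}$$

Put $\bar a=\sqrt8\,t(\mu_1^{-1}+h^2)/h$. Choose $\sigma$ so large that

$$\bar a^2X(\mu_1/2)<\sigma^2\big(Y(\mu_1)-Y(\mu_1/2)\big). \tag{11}$$

Finally, set $a_0=\sigma/\sqrt\kappa$ and $\mu_0=\min\{\mu_1/2,\sqrt8\,t/(a_0h)\}$. Since $\mu_-\le\mu_0$, we have $\kappa a(\mu_-)^2\ge\sigma^2$.

Let $\mu$ be in the search interval and put $a=a(\mu)$. There are three cases.

- If $\mu>\mu_1$, then $a\le\bar a$, and (11) gives $V(\mu_1/2)<V(\mu)$.
- If $\mu\le\mu_1$ and $\kappa a^2\ge\sigma^2$, then (9) and (10) give $V(\mu_2)<V(\mu)$.
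- If $\mu\le\mu_1$ and $\kappa a^2<\sigma^2$, then $\mu>\mu_-$, and (9) and (10) give $V(\mu_-)<V(\mu)$.

Thus no parameter is consistent.

*3) Perturbation.* Suppose that pairs tending to $(H,g_0)$ had consistent parameters. Their saddle points are bounded, because $\mu\ge\mu_-$ and $H\mathbf1\ne0$ make (1) uniformly coercive. Both (2) and the minimizing property pass to subsequential limits. This would give a consistent parameter for $(H,g_0)$. Hence there is none on some neighborhood.

*4) Divergence.* Fix a pair in this neighborhood and normalize to $s=t=1$. Suppose that $\mu_k\to\mu^*$, and take a saddle point for $\mu^*$. Lemma 1 and Young's inequality give

$$\mathcal E_{k-1}-\mathcal E_k\ge\mu_-\|e_k-e^*\|^2-(\mu_k-\mu^*)^2\|e^*\|^2/\mu_-.$$

Since $\mathcal E_k\ge0$, a subsequence of $e_k$ tends to $e^*$. Along it, $r_{k-1}\to(I+\mu^*G)e^*$. So $\mu^*$ is consistent, a contradiction.

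Suppose instead that $f^{(k)}\to f^*$. For $k\ge1$, Step 5 gives

$$\|p^{(k+1)}-p^{(k)}\|^2\le\langle Lf^*,p^{(k+1)}-p^{(k)}\rangle+o(1).$$

The inner products telescope, so $p^{(k+1)}-p^{(k)}\to0$ along a subsequence. Pass to a further subsequence on which $p^{(k)}$ and $\mu_{k+1}$ converge. The limit satisfies (2) with a consistent parameter, again a contradiction. ∎

### B. Example 2—GCV in Split Bregman

The same construction applies to the in-loop GCV scheme of [5], written here for isotropic TV with threshold $t$:

$$\begin{aligned}
f^{(k+1)}&=\operatorname*{argmin}_f\ \mu_{k+1}\|Hf-g\|^2+\|\nabla f-d^{(k)}+v^{(k)}\|^2,\\
d^{(k+1)}&=\operatorname*{argmin}_d\ t\textstyle\sum_{i,j}\|d_{ij}\|+\frac12\|d-\nabla f^{(k+1)}-v^{(k)}\|^2,\\
v^{(k+1)}&=v^{(k)}+\nabla f^{(k+1)}-d^{(k+1)}.
\end{aligned}$$

Here $\mu_{k+1}$ minimizes the GCV function of the first subproblem.

**Corollary 2.** *Let $H$ be one of the uniform blurs described after (8), and fix $t>0$. For every sufficiently wide search interval, there is a nonempty open set of observations for which $(f^{(k)},d^{(k)},v^{(k)})$ fails to converge from every starting point.*

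*Proof:* Suppose the sequence converges, and let $\mu$ be a cluster point of $\mu_k$. Then $d=\nabla f$ in the limit, $(f,-v/t)$ is a TV saddle point for $\mu$, and $\mu$ minimizes the limiting GCV function.

Let $h_j$ and $\ell_j\le8$ be the Fourier eigenvalues of $H$ and $\nabla^T\nabla$. For a trial parameter $\nu$, the discrepancy in a nonconstant mode is proportional to $(1+\nu|h_j|^2/\ell_j)^{-1}$, and the constant mode is fitted exactly. So parts 1 and 2 of the preceding proof apply after replacing $h^2$ by $h^2/8$ in $X$ and $a(\mu)$, and $\tau$ by

$$\tilde\tau(\nu)=\frac1{N-1}\sum_{j\ne0}\frac1{1+\nu|h_j|^2/\ell_j}.$$

The required inequality $\Sigma(0,0)<0$ becomes $h^2<-8\tilde\tau'(0)$. It holds because $N\ge4w^2$ gives

$$-8\tilde\tau'(0)\ge\omega-1/N\ge3\omega/4>h^2.$$

Thus no such limit exists for $g_0$. The compactness argument of part 3 excludes it for nearby observations. ∎

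## V. Conclusion

For a nonsingular blur and at least four pixels, the convergence guarantee of [1], required over all seminorms, extends to exactly the scale-free rules described in Theorem 1. These rules can adjust the parameter by a factor of $\mathrm e^\pi$ and no more. For TV itself, in-loop GCV and UPRE can fail on open sets of data from every starting point.

We have not shown that TV alone forces the constant $\mathrm e^\pi$. Our results also do not cover rules that use the history of the iteration, such as those that eventually freeze the parameter, or the particular outer iterations of [2], [3].

## VI. Appendix

### A. Proof of Lemma 1

Write $f,f^+,p,\hat p,p^+$ for $f^{(k)},f^{(k+1)},p^{(k)},p^{(k+\frac12)},p^{(k+1)}$. Put $\Gamma=\langle\mu_{k+1}e_{k+1}-\mu^*e^*,e_{k+1}-e^*\rangle$. By Steps 2 and 4 and by (2),

$$f-f^+=H^T(\mu_{k+1}e_{k+1}-\mu^*e^*)+L^T(\hat p-p^*),\qquad\langle\hat p-p^*,Lf^*\rangle\le0.$$

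Hence

$$\|f-f^*\|^2-\|f^+-f^*\|^2\ge\|f^+-f\|^2+2\Gamma+2\langle\hat p-p^*,Lf^+\rangle.$$

The two projections give

$$\langle p+Lf^+-p^+,p^+-p^*\rangle\ge0,\qquad\langle p+Lf-\hat p,\hat p-p^+\rangle\ge0.$$

Adding and expanding, we obtain

$$\|p-p^*\|^2-\|p^+-p^*\|^2\ge\|\hat p-p\|^2+\|p^+-\hat p\|^2-2\langle Lf^+,p^+-p^*\rangle-2\langle Lf,\hat p-p^+\rangle.$$

Therefore $\mathcal E_k-\mathcal E_{k+1}\ge2\Gamma+\mathcal D_k+2\langle L(f^+-f),\hat p-p^+\rangle$. The last term is at least $-\|L\|\mathcal D_k$. ∎

### B. Proof of Lemma 2

Put $c=-(T(u)+T(u'))/2$ and $g=Hc$. Steps 3 and 4 send $v=c+u$ to $f=(T(u)-T(u'))/2\ne0$, and they send $v'=c+u'$ to $-f$.

A suitable multiple of a reflection is a symmetric matrix $K$ with $2Kf=v-v'$ and $\|K\|<1/2$. The matrix $C=\frac23(I+K)$ has eigenvalues in $(1/3,1)$, and $3Cf=2f+v-v'$. Take $L=C^{1/2}$. Let $A$ be a cube large enough that the projections below act as the identity.

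Start from $f^{(0)}=-f$ and $Lp^{(0)}=-f-v+Cf$. Then successively

$$Lp^{(\frac12)}=-f-v,\quad u_0=v,\quad f^{(1)}=f,\quad Lp^{(\frac32)}=f-v',\quad u_1=v'.$$

Thus $f^{(2)}=-f$ and $p^{(2)}=p^{(0)}$. ∎

### C. Proof of Lemma 3

We prescribe a periodic orbit near $u_*$ and then construct $A$ to fit it. Put $S=T'(u_*)$ and $b=u_*-T(u_*)\ne0$.

*1) A fitting criterion.* Let $M$ be symmetric positive definite, and let $f_k,\hat q_k,q_k$ be $m$-periodic sequences. Associate with them $2m$ pairs $(y_i,n_i)$ of points and normals, namely

$$\big(\hat q_k,\ f_k-M(\hat q_k-q_k)\big),\qquad\big(q_k,\ f_k-M(q_k-q_{k-1})\big). \tag{12}$$

Suppose that

$$\langle n_i,y_j-y_i\rangle<0\quad(i\ne j),\qquad\langle n_i,y_j\rangle>0\quad(\text{all }i,j). \tag{13}$$

Let $Q$ be the convex hull of the points $\pm y_j$ and a sufficiently small cube centered at zero. Then $y_i$ is the unique maximizer of $\langle n_i,\cdot\rangle$ on $Q$.

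Take $L=M^{-1/2}$ and $A=L^{-1}Q$, so that $\mathcal R$ is a polyhedral norm. The sequences

$$f^{(k)}=f_k,\qquad p^{(k)}=L^{-1}q_k,\qquad p^{(k+\frac12)}=L^{-1}\hat q_k$$

satisfy Steps 1 and 5. Indeed, in each projection the input minus the proposed output is $Ln_i$, which lies in the interior of the normal cone of $A$ at $L^{-1}y_i$. In particular, each projection is locally constant. Step 2 gives $u_k=f_k-\hat q_k$.

*2) Two directions.* Since $u_*$ is defective and $\operatorname{rank}(I-S)\ge3$, we can choose $x_1,x_2$ such that

- $\beta(x_1,x_1)<0$ and $\beta(x_2,x_1)>\beta(x_1,x_2)$;
- $(I-S)x_1$, $(I-S)x_2$ and $b$ are linearly independent.

To do so, take a generic pair with $\beta(x_1,x_1)<0$, and change the sign of $x_2$ if necessary. The matrix $B=(-\beta(x_i,x_j))_{i,j}$ then has $B_{11}>0$ and $B_{12}>B_{21}$.

We claim that, for small $\theta>0$, there are real symmetric positive definite $2\times2$ matrices $D,W$ with

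$$(D+\mathrm iW)\hat\eta=B\hat\eta,\qquad\hat\eta=(1,\mathrm i\theta)^T. \tag{14}$$

With $W=\theta W'$, this equation reads

$$\begin{aligned}
D_{11}&=B_{11}+\theta^2W'_{12},&\qquad D_{12}&=B_{21}+\theta^2W'_{22},\\
W'_{11}&=B_{12}-D_{12},&W'_{12}&=B_{22}-D_{22}.
\end{aligned}$$

Choose first $D_{22}$ and then $W'_{22}$ large. Both $D$ and $W'$ are then positive definite at $\theta=0$, and hence for small $\theta$. Fix such a $\theta>0$.

*3) A linear cycle.* Put $x=x_1+\mathrm i\theta x_2$ and $z=\exp(\mathrm i\varphi)$. Define a real $N\times2$ matrix $E$ and a vector $\xi\in\mathbb C^2$ by

$$E\hat\eta=(z^{-1}S-I)x,\qquad\xi=z^{-1}E^TSx.$$

Both depend smoothly on $\varphi$. At $\varphi=0$, the columns of $E$ are $-(I-S)x_j$, and $\xi=B\hat\eta$. We seek $D$, $W$ and $\eta\in\mathbb C^2$ such that

$$\xi-\varphi^{-1}W(\hat\eta-\eta)=D\hat\eta,\qquad\xi-\varphi^{-1}(1-z^{-1})W\eta=D\eta. \tag{15}$$

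The first equation gives $\eta=\hat\eta-\varphi W^{-1}(\xi-D\hat\eta)$. After substitution, the second is smooth at $\varphi=0$, where it reduces to (14). There its derivative in $(D,W)$ maps onto $\mathbb C^2$, as diagonal variations already show. By the implicit function theorem, (15) has solutions for all small $\varphi>0$, with $D,W$ tending to the matrices of part 2.

Take $\varphi=2\pi/m$ with $m\ge5$ large, and set

$$M=\varphi^{-1}\big[(E^\dagger)^TWE^\dagger+I-EE^\dagger\big],$$

where $E^\dagger$ is the pseudoinverse. Then $E^TME=W/\varphi$, and $\|L\|^2=\|M^{-1}\|=O(\varphi)$ is as small as we wish. For large $m$ we also have $b\notin\operatorname{range}E$ and $\eta\ne0$.

The $2m$ vectors $z^k\eta$ and $z^k\hat\eta$ are distinct. Indeed, (15) gives

$$(I+\varphi W^{-1}D)(\hat\eta-\eta)=(1-z^{-1})\eta.$$

If $\hat\eta=z^j\eta$, then $z^j\ne1$, and the matrix on the left has an eigenvalue of modulus $|1-z|/|z^j-1|\le1$. But its eigenvalues are real and greater than one.

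We can therefore choose $|\alpha|=1$ so that the $2m$ real vectors $\operatorname{Re}(\alpha z^k\hat\eta)$ and $\operatorname{Re}(\alpha z^k\eta)$ are distinct. Call them $\eta_i$. Define

$$\bar x_k=\operatorname{Re}(\alpha z^kx),\quad f_k=S\bar x_{k-1},\quad\hat q_k=f_k-\bar x_k,\quad q_k=E\operatorname{Re}(\alpha z^k\eta).$$

By (15), the pairs (12) satisfy $y_i=E\eta_i$ and $E^Tn_i=D\eta_i$. With $F_i=\frac12\eta_i^TD\eta_i$, strict convexity gives

$$\langle n_i,y_j-y_i\rangle<F_j-F_i\qquad(i\ne j). \tag{16}$$

*4) Moving the points into convex position.* Choose a unit vector $d\perp\operatorname{range}E$ with $\langle d,b\rangle<0$. The value $F_i$ at $\hat q_k$ has the form $\bar F+\operatorname{Re}(\gamma z^{2k})$ for constants $\bar F\in\mathbb R$ and $\gamma\in\mathbb C$. Since $z^2$ is not real, $d^T(z^{-2}S-I)\ne0$. So there is $x'\in\mathbb C^N$ with $d^T(z^{-2}S-I)x'=-\gamma$.

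For $\delta>0$, define

$$\begin{aligned}
\bar x_k^\delta&=\bar x_k+\delta\operatorname{Re}(z^{2k}x'),&\qquad f_k^\delta&=d/\delta+S\bar x^\delta_{k-1},\\
\hat q_k^\delta&=S\bar x^\delta_{k-1}-\bar x_k^\delta,&q_k^\delta&=q_k-\delta\big(F(q_k)-\bar F\big)d,
\end{aligned}$$

where $F(q_k)$ is the value $F_i$ at $q_k$. The new pairs (12) satisfy

$$y_i^\delta=y_i+O(\delta),\qquad\langle d,y_i^\delta\rangle=-\delta(F_i-\bar F),\qquad n_i^\delta=d/\delta+n_i+O(\delta).$$

Hence $\langle n_i^\delta,y_j^\delta-y_i^\delta\rangle$ tends to $\langle n_i,y_j-y_i\rangle-(F_j-F_i)$ as $\delta\to0$. By (16), we can fix $\delta$ so small that

$$\langle n_i^\delta,y_j^\delta-y_i^\delta\rangle<0\quad(i\ne j),\qquad\langle n_i^\delta,b\rangle<0. \tag{17}$$

Since $Sx_1\ne0$, we may also assume that $f_k^\delta$ is not constant.

*5) The nonlinear cycle.* For $\varepsilon>0$, put $c=\varepsilon d/\delta-T(u_*)$ and $g=Hc$. Define

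$$u_k=c+u_*+\varepsilon\bar x_k^\delta,\qquad f^{(k)}=c+T(u_*+\varepsilon\bar x^\delta_{k-1}).$$

These sequences satisfy Steps 3 and 4 exactly. Differentiability at $u_*$ gives

$$f^{(k)}=\varepsilon f_k^\delta+o(\varepsilon),\qquad f^{(k)}-u_k=-b+\varepsilon\hat q_k^\delta+o(\varepsilon).$$

Apply part 1 to the sequences $f^{(k)}$, $f^{(k)}-u_k$ and $-b+\varepsilon q_k^\delta$. Their points are $-b+\varepsilon y_i^\delta+o(\varepsilon)$, and their normals are $\varepsilon n_i^\delta+o(\varepsilon)$. By (17), condition (13) holds for small $\varepsilon$. We have obtained a cycle.

The parameter is not constant on this cycle. Otherwise Lemma 1, applied with that constant as $\mu^*$, would give $\mathcal D_k\to0$.

*6) Robustness.* Under the additional hypothesis, $T$ is a strict contraction in a suitable norm on a ball about $u_*$. Choose $\varepsilon$ so that all $u_k-c$ lie in its interior.

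Perturb $(g,f^{(0)},p^{(0)})$ slightly, and let $c'=H^{-1}g$ for the perturbed observation. As long as the orbit stays near the cycle, the locally constant projections return exactly the same vertices. The distance $\rho_k$ from the image iterate to the corresponding point of the cycle then obeys

$$\rho_{k+1}\le\vartheta\rho_k+O(\|c'-c\|)$$

with a fixed $\vartheta<1$. By induction, the orbit stays uniformly close to the cycle. Since $\Lambda$ is continuous there, neither $f^{(k)}$ nor $\lambda_k$ converges. ∎
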